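\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\RV}{\mathcal{RV}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\ol}{\overline}
\newcommand{\wh}{\widehat}

\begin{document}

\begin{center}
{\Large\textbf{A short proof of the Gaussian approximation to the adapted Hill estimator under random censoring}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\medskip

\noindent Brahimi, Meraghni and Necir approximated the Hill estimator adapted to random censoring, its threshold and the proportion of uncensored extremes by functionals of one sequence of Brownian bridges. We prove their theorem without empirical processes. Given the threshold, the estimator is a ratio of two ordinary sample means, and an exact hazard identity gives its bias. The bridges then come from a central limit theorem in dimension three. The proof also shows that the approximation of the estimator needs no second-order condition on the censoring distribution.

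\section{\textbf{Introduction}}

\noindent Let $(X_i,Y_i)$, $i\geq1$, be independent copies of a pair $(X,Y)$ of independent non-negative random variables with continuous distribution functions $F$ and $G$. Write $\ol K:=1-K$ for the tail of a distribution function $K$, and $f\in\RV_{\rho}$ when $f$ is measurable, ultimately positive and $f(tx)/f(t)\to x^{\rho}$ as $t\to\infty$, for all $x>0$. Throughout the paper,
\begin{equation}\label{first}
\ol F\in\RV_{-1/\gamma_1}\quad\text{and}\quad\ol G\in\RV_{-1/\gamma_2},\qquad\gamma_1,\gamma_2>0.
\end{equation}
The extreme value index $\gamma_1$ is to be estimated when $Y$ censors $X$. The data are thus the first $n$ copies $(Z_i,\delta_i)$ of $Z:=\min(X,Y)$ and $\delta:=\mathbf 1(X\leq Y)$. The distribution function $H$ of $Z$ satisfies $\ol H=\ol F\,\ol G\in\RV_{-1/\gamma}$, where $1/\gamma=1/\gamma_1+1/\gamma_2$. We put $p:=\gamma/\gamma_1$ and $q:=\gamma/\gamma_2=1-p$.

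Let $Z_{1:n}\leq\dots\leq Z_{n:n}$ be the ordered observations, $\delta_{[i:n]}$ the indicator attached to $Z_{i:n}$, and $k=k_n$ integers with
\begin{equation}\label{K}
1<k<n,\qquad k\to\infty,\qquad k/n\to0.
\end{equation}
The estimator of \citet{Hill75} and the proportion of uncensored extremes are
\[
\wh\gamma^H:=\frac1k\sum_{i=1}^k\log\frac{Z_{n-i+1:n}}{Z_{n-k:n}}
\quad\text{and}\quad
\wh p:=\frac1k\sum_{i=1}^k\delta_{[n-i+1:n]}.
\]
The adapted Hill estimator is $\wh\gamma_1:=\wh\gamma^H/\wh p$, defined arbitrarily if $\wh p=0$.\medskip

\noindent\citet{EFG08} proved that $\wh\gamma_1$ is asymptotically normal, assuming densities and conditions on the function $\PP(\delta=1\mid Z=z)$. \citet{BMN15} replaced these assumptions by second-order regular variation of $F$ and $G$, and represented $Z_{n-k:n}$, $\wh p$ and $\wh\gamma_1$ jointly in terms of Brownian bridges. Their proof rests on the weighted approximation of the uniform empirical process of \citet{CCHM86}, and on a version of it for increments, with the same bridges. They only indicate a proof of this version. A full one, which uses the Koml\'os--Major--Tusn\'ady construction, is given by \citet{Necir26}. After these approximations, one still has to control Gaussian processes evaluated at random points and integrated over an unbounded range.

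Other ways of handling the random threshold are known. \citet{Stupfler19} and \citet{DHS26} replace it by a deterministic one in empirical average excesses. \citet{Segers01} centres such averages, for complete data, at their conditional mean given the threshold. \citet{BR23} carry this conditioning over to censored data, and theirs is the work closest in method to ours. They study Kaplan--Meier integrals, which lead to a different estimator of $\gamma_1$, for $\gamma_1<\gamma_2$, and whose remainder terms call for $U$-statistics.\medskip

\noindent We borrow the conditioning from the last two papers and observe that for $\wh\gamma_1$ it leaves no remainder: given $Z_{n-k:n}$, the pair $(\wh p,\wh\gamma^H)$ is exactly a mean of $k$ independent, identically distributed vectors. To find its expectation we use a basic fact of survival analysis, namely that the expected number of failures equals the expected cumulative hazard \citep[see][Chapter 1]{FH91}. Applied to $X$ and to $Y$, this gives two linear equations which yield the consistency and all the bias terms. Finally, the theorem involves only three linear functionals of each bridge, so a standard coupling produces the bridges from a central limit theorem in $\mathbb R^3$. These devices are known separately. Our contribution is to show that together they prove the whole theorem, with no strong approximation and no functional limit theorem.

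Section \ref{sec2} contains the statements and Section \ref{sec3} the proofs. Two short lemmas, and the textbook results on which they rely, form the Appendix.

\section{\textbf{Main results}}\label{sec2}

\noindent Let $U_K(t):=\inf\{x:K(x)\geq1-1/t\}$ and $h:=U_H(n/k)$. Set $(F_1,p_1):=(F,p)$ and $(F_2,p_2):=(G,q)$. For $j=1,2$, we consider the following condition.\medskip

\noindent$[\mathcal C_j]$ There are $\tau_j<0$ and a function $A_j^*\to0$, ultimately of constant sign, with
\begin{equation}\label{second}
\lim_{t\to\infty}\frac{U_{F_j}(tx)/U_{F_j}(t)-x^{\gamma_j}}{A_j^*(t)}=x^{\gamma_j}\frac{x^{\tau_j}-1}{\tau_j},\qquad x>0,
\end{equation}
and $\sqrt k A_j(h)=O(1)$, where $A_j(t):=A_j^*(1/\ol F_j(t))$.\medskip

\noindent Let $\theta:=\PP(\delta=1)\in(0,1)$. With a Brownian bridge $B_n$ on $[0,1]$ we associate, for $0\leq s<\min(\theta/p,1)$, the processes
\[
\BB_n(s):=B_n(\theta)-B_n(\theta-ps),\quad
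\widetilde\BB_n(s):=-B_n(1-qs),\quad
\BB_n^*:=\BB_n+\widetilde\BB_n.
\]

\begin{theorem}\label{T1}
Under \eqref{first} and \eqref{K}, $\wh\gamma_1\to\gamma_1$ in probability. If $[\mathcal C_1]$ and $[\mathcal C_2]$ hold as well, then, for a suitable sequence of Brownian bridges $B_n$,
\begin{align}
\sqrt k\Big(\frac{Z_{n-k:n}}h-1\Big)&=\gamma\sqrt{\frac nk}\,\BB_n^*\Big(\frac kn\Big)+\oP(1),\label{r1}\\
\sqrt k(\wh p-p)&=\sqrt{\frac nk}\Big(q\BB_n\Big(\frac kn\Big)-p\widetilde\BB_n\Big(\frac kn\Big)\Big)\label{r2}\\
&\quad-pq\Big(\frac{\sqrt kA_1(h)}{\gamma_1(1-p\tau_1)}-\frac{\sqrt kA_2(h)}{\gamma_2(1-q\tau_2)}\Big)+\oP(1),\nonumber\\
\sqrt k(\wh\gamma_1-\gamma_1)&=\gamma_1\sqrt{\frac nk}\int_0^1s^{-1}\BB_n^*\Big(\frac kns\Big)ds-\frac{\gamma_1}p\sqrt{\frac nk}\,\BB_n\Big(\frac kn\Big)\label{r3}\\
&\quad+\frac{\sqrt kA_1(h)}{1-p\tau_1}+\oP(1).\nonumber
\end{align}
Condition $[\mathcal C_2]$ is not needed for \eqref{r3}.
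\end{theorem}

\begin{corollary}\label{C1}
If \eqref{first}, \eqref{K} and $[\mathcal C_1]$ hold and $\sqrt kA_1(h)\to\lambda_1$, then
\[
\sqrt k(\wh\gamma_1-\gamma_1)\overset d\to\mathcal N\Big(\frac{\lambda_1}{1-p\tau_1},\frac{\gamma_1^2}p\Big).
\]
\end{corollary}

\begin{remark}\upshape
These are Theorem 2.1 and Corollary 2.1 of \citet{BMN15}, who assume $[\mathcal C_2]$ also for \eqref{r3} and for the corollary. Their definition of $A_2$ is printed with $\ol F$ in place of $\ol G$; the one above is the one their proof uses. For their Kaplan--Meier estimator, \citet{BR23} likewise need a second-order condition on $F$ only.
\end{remark}

\noindent The same argument covers the companion result, in which the second-order condition bears on $H$. Put $\pi(t):=\PP(\delta=1\mid Z>t)$.

\begin{theorem}\label{T2}
In addition to \eqref{first} and \eqref{K}, suppose that $F$ and $G$ have ultimately monotone densities, and that \eqref{second} holds with $(H,\gamma,\tau,A^*)$ in place of $(F_j,\gamma_j,\tau_j,A_j^*)$. If $\sqrt kA^*(n/k)$ and $\sqrt k(\pi(h)-p)$ are bounded, then \eqref{r1}--\eqref{r3} hold with the deterministic terms of \eqref{r2} and \eqref{r3} replaced, respectively, by
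\[
\sqrt k(\pi(h)-p)\quad\text{and}\quad\frac{\sqrt k}p\Big\{\frac{A^*(n/k)}{1-\tau}-\gamma_1(\pi(h)-p)\Big\}.
\]
\end{theorem}

\begin{remark}\upshape
In Theorem 2.2 of \citet{BMN15}, $A^*(n/k)/(1-\tau)$ carries a factor $\gamma$. With the normalization \eqref{second} this factor should be absent, in agreement with the usual bias of Hill's estimator \citep[Theorem 3.2.5]{dHF06}.
\end{remark}

\section{\textbf{Proofs}}\label{sec3}

\noindent Write $T:=Z_{n-k:n}$. For $t>0$, let $\PP_t$ and $\EE_t$ denote probability and expectation given $Z>t$, and under $\PP_t$ let $L:=\log(Z/t)$. Thus $\pi(t)=\EE_t\delta$, and we set $m(t):=\EE_tL$. The departure of $F_j$ from a Pareto law is measured by
\[
\ell_j(t):=\log\big(t^{1/\gamma_j}\ol F_j(t)\big)\quad\text{and}\quad b_j(t):=\EE_t[\ell_j(Z)-\ell_j(t)].
\]

\subsection{Proof of Theorem \ref{T1}}

The first three steps use only \eqref{first} and \eqref{K}.\medskip

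\noindent\textit{Step 1: the conditional means.} Since $F$ is continuous, $\Lambda:=-\log\ol F$ satisfies $d\Lambda=dF/\ol F$. By Fubini's theorem,
\[
\PP(Z>t,\delta=1)=\int_t^\infty\ol G\,dF=\int_t^\infty\ol H\,d\Lambda=\EE\big[(\Lambda(Z)-\Lambda(t))\mathbf 1(Z>t)\big].
\]
Divide by $\ol H(t)$ and note that $\Lambda(Z)-\Lambda(t)=L/\gamma_1-(\ell_1(Z)-\ell_1(t))$. Doing the same with $X$ and $Y$ interchanged, we get
\begin{equation}\label{hazard}
\pi=m/\gamma_1-b_1\quad\text{and}\quad1-\pi=m/\gamma_2-b_2.
\end{equation}
As $q/\gamma_1=p/\gamma_2$, it follows that
\begin{equation}\label{means}
\pi-p=pb_2-qb_1\quad\text{and}\quad m-\gamma_1\pi=\gamma_1b_1.
\end{equation}
By Lemma \ref{L1}(i), as $t\to\infty$, the moments of $L$ tend to those of the exponential law with mean $\gamma$, and $b_j(t)\to0$. Hence $m(t)\to\gamma$, $\pi(t)\to p$ and
\[
\EE_t[\delta L]=\int_0^\infty\pi(te^x)\,\PP_t(L>x)\,dx=(p+o(1))\,m(t)\to p\gamma.
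\]
So the covariance matrix $\Sigma_t$ of $(\delta,L/\gamma)$ under $\PP_t$ tends to $\Sigma:=\operatorname{diag}(pq,1)$.\medskip

\noindent\textit{Step 2: a central limit theorem.} We show that
\begin{equation}\label{clt}
V_n:=\sqrt k\Big(-\log\frac{n\ol H(T)}k,\ \wh p-\pi(T),\ \frac{\wh\gamma^H-m(T)}\gamma\Big)\overset d\to\mu,
\end{equation}
where $\mu:=\mathcal N(0,\operatorname{diag}(1,pq,1))$.

The variable $\ol H(T)$ is the $(k+1)$th smallest of $n$ independent uniform variables. It is therefore distributed as $\Gamma_{k+1}/\Gamma_{n+1}$, where the $\Gamma_i$ are the partial sums of independent standard exponential variables. Since $\sqrt k\log(\Gamma_{k+1}/k)\overset d\to\mathcal N(0,1)$ and $\sqrt k\log(\Gamma_{n+1}/n)=O_\PP(\sqrt{k/n})$, the first coordinate $V_{n1}$ is asymptotically standard normal. In particular $\ol H(T)/\ol H(h)\to1$ in probability, because $\ol H(h)=k/n$. Now $\ol H$ is monotone, $h\to\infty$ and $\ol H(xh)/\ol H(h)\to x^{-1/\gamma}$ for each $x>0$. Consequently,
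\begin{equation}\label{Th}
T/h\to1\quad\text{and}\quad T\to\infty\quad\text{in probability.}
\end{equation}

Almost surely there are no ties. Partition the sample space according to the index $i_0$ with $Z_{i_0}=T$ and the set $I$ of the $k$ indices with $Z_i>T$. Given $Z_{i_0}=t$, the cell $(i_0,I)$ requires $Z_i>t$ for $i\in I$ and $Z_i<t$ for the other $i\neq i_0$. It restricts each observation separately, so on this cell the pairs $(Z_i,\delta_i)$, $i\in I$, are conditionally independent, each with the law of $(Z,\delta)$ under $\PP_t$. This is so for every cell. Hence, given $T=t$, the vector $(\wh p,\wh\gamma^H)$ is distributed as the mean of $k$ independent copies of $(\delta,L)$ under $\PP_t$.

Let $\varphi_t$ be the characteristic function of $(\delta-\pi(t),(L-m(t))/\gamma)$ under $\PP_t$. For $v\in\mathbb R$ and $u\in\mathbb R^2$, we have just shown that
\begin{equation}\label{cf}
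\EE\,e^{i\langle(v,u),V_n\rangle}=\EE\big[e^{ivV_{n1}}\varphi_T(u/\sqrt k)^k\big].
\end{equation}
Since $\EE_tL^3$ is bounded for large $t$, Taylor's formula gives
\[
\varphi_t(u/\sqrt k)=1-\frac{\langle u,\Sigma_tu\rangle}{2k}+O(k^{-3/2}),\quad\text{uniformly for large }t.
\]
By Step 1 and \eqref{Th}, $\varphi_T(u/\sqrt k)^k\to e^{-\langle u,\Sigma u\rangle/2}$ in probability, and in mean as well, since its modulus is at most one. So \eqref{cf} tends to $e^{-v^2/2-\langle u,\Sigma u\rangle/2}$, which proves \eqref{clt}.\medskip

\noindent\textit{Step 3: consistency and the bridges.} By \eqref{clt}, \eqref{Th} and Step 1, $\wh p\to p$ and $\wh\gamma^H\to\gamma$ in probability. Thus $\wh\gamma_1\to\gamma/p=\gamma_1$ in probability. Moreover, \eqref{clt} and Lemma \ref{L2} provide Brownian bridges $B_n$ such that $V_n=N_n+\oP(1)$, where, with $a:=k/n$,
\begin{equation}\label{N}
N_n:=\frac1{\sqrt a}\Big(\BB_n^*(a),\ \BB_n(a)-p\BB_n^*(a),\ \int_0^1\BB_n^*(as)\frac{ds}s-\BB_n^*(a)\Big).
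\end{equation}

\noindent\textit{Step 4: the three approximations.} The definition of $V_n$ gives the exact relations
\begin{align}
\sqrt k\log(T/h)&=\gamma V_{n1}+\gamma\sqrt k\textstyle\sum_{j=1}^2(\ell_j(T)-\ell_j(h)),\label{e1}\\
\sqrt k(\wh p-p)&=V_{n2}+\sqrt k(\pi(T)-p),\label{e2}\\
\wh p\,\sqrt k(\wh\gamma_1-\gamma_1)&=\gamma V_{n3}-\gamma_1V_{n2}+\sqrt k(m(T)-\gamma_1\pi(T)),\label{e3}
\end{align}
the last one on the event $\wh p>0$, whose probability tends to one. Under $[\mathcal C_j]$, Lemma \ref{L1}(ii) and \eqref{Th} yield
\begin{equation}\label{bias}
\sqrt k(\ell_j(T)-\ell_j(h))=\oP(1),\qquad\sqrt k\,b_j(T)=\frac{p_j\sqrt kA_j(h)}{\gamma_j(1-p_j\tau_j)}+\oP(1).
\end{equation}
We insert \eqref{means}, \eqref{bias} and $V_n=N_n+\oP(1)$ in the three relations. Then \eqref{e1} reads $\sqrt k\log(T/h)=\gamma N_{n1}+\oP(1)$, which gives \eqref{r1} because $T/h-1=(1+\oP(1))\log(T/h)$. Relation \eqref{e2} becomes \eqref{r2}, since $\BB_n-p\BB_n^*=q\BB_n-p\widetilde\BB_n$. Relation \eqref{e3} involves $b_1$ only, so under $[\mathcal C_1]$ alone it gives
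\begin{equation}\label{final}
\sqrt k(\wh\gamma_1-\gamma_1)=\gamma_1N_{n3}-\frac{\gamma_1}pN_{n2}+\frac{\sqrt kA_1(h)}{1-p\tau_1}+\oP(1).
\end{equation}
The two terms in $\BB_n^*(a)$ cancel, and what remains is \eqref{r3}.\hfill$\Box$

\subsection{Proof of Corollary \ref{C1}}

By Lemma \ref{L2}, for large $n$ the Gaussian part of \eqref{final} is centred with variance $\gamma_1^2(1+q/p)=\gamma_1^2/p$.\hfill$\Box$

\subsection{Proof of Theorem \ref{T2}}

Steps 1--3 and \eqref{e1}--\eqref{e3} remain valid. Since $(\ell_1+\ell_2)(t)=\log(t^{1/\gamma}\ol H(t))$, the proof of Lemma \ref{L1}(ii) applies to $H$, with $\ell_1+\ell_2$, $b_1+b_2$ and $1$ in place of $\ell_j$, $b_j$ and $p_j$. The corresponding form of \eqref{bias} gives \eqref{r1} as before. Adding the equations \eqref{hazard} shows that $m-\gamma=\gamma(b_1+b_2)$, so it also gives
\[
\sqrt k(m(T)-\gamma)=\sqrt kA^*(n/k)/(1-\tau)+\oP(1).
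\]
Let $f_j$ be the density of $F_j$ and $g_j(t):=tf_j(t)/\ol F_j(t)$. As $f_j$ is ultimately monotone and $\ol F_j\in\RV_{-1/\gamma_j}$, the monotone density theorem \citep[Theorem 1.7.2]{BGT87} gives $g_j(t)\to1/\gamma_j$. The function $\pi(t)=\int_t^\infty\ol G\,dF/\ol H(t)$ is locally absolutely continuous, and almost everywhere
\[
t\pi'(t)=\pi(t)(g_1(t)+g_2(t))-g_1(t).
\]
The right-hand side tends to $p/\gamma-1/\gamma_1=0$. Hence $\pi(T)-\pi(h)=\oP(1)\log(T/h)=\oP(k^{-1/2})$. It remains to substitute in \eqref{e2} and \eqref{e3}, using $m-\gamma_1\pi=(m-\gamma)-\gamma_1(\pi-p)$.\hfill$\Box$\bigskip

\noindent\textbf{Concluding notes}\medskip

\noindent All the randomness in Theorems \ref{T1} and \ref{T2} is described by \eqref{clt}, which requires first-order regular variation only. The second-order conditions serve to evaluate deterministic functions at $T$, and the identity $m-\gamma_1\pi=\gamma_1b_1$ explains why $A_2$ is absent from the bias of $\wh\gamma_1$. The theorems assert the existence of bridges matching three statistics, and ours are built for that purpose. We do not claim that they approximate the whole empirical process; for questions about that process, the weighted approximations remain the appropriate tool.

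\section{\textbf{Appendix}}

\noindent We use the following textbook results.\smallskip

\noindent\textbf{(a)} \citep[Theorems 1.5.2 and 1.5.6]{BGT87}. If $f\in\RV_\rho$, then $f(tx)/f(t)\to x^\rho$ locally uniformly on $(0,\infty)$, and uniformly on $[1,\infty)$ when $\rho<0$. For each $\epsilon>0$, all large $t$ and all $x\geq1$, Potter's bounds hold:
\[
e^{-\epsilon}x^{\rho-\epsilon}\leq f(tx)/f(t)\leq e^\epsilon x^{\rho+\epsilon}.
\]

\noindent\textbf{(b)} \citep[Theorem 2.3.9]{dHF06}. Relation \eqref{second} implies
\[
\lim_{t\to\infty}\frac{x^{1/\gamma_j}\ol F_j(tx)/\ol F_j(t)-1}{A_j(t)}=\frac{x^{\tau_j/\gamma_j}-1}{\gamma_j\tau_j},\qquad x>0.
\]

\noindent\textbf{(c)} \citep[Theorem B.2.2]{dHF06}. Let $f$ be measurable, $w$ positive and $\rho<0$. If $(f(tx)-f(t))/w(t)\to(x^\rho-1)/\rho$ for all $x>0$, then $f$ has a finite limit $f(\infty)$, $f(\infty)-f\in\RV_\rho$ and $f(t)-f(\infty)\sim w(t)/\rho$.\smallskip

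\noindent\textbf{(d)} \citep[Theorems 4.30 and 6.10]{Kal02}. \emph{Skorokhod's representation:} weakly convergent laws on $\mathbb R^3$ are the laws of an almost surely convergent sequence. \emph{Transfer:} let $(\xi',\eta')$ be a pair of random elements of Polish spaces, let $\xi\overset d=\xi'$, and let $\vartheta$ be uniform on $(0,1)$ and independent of $\xi$. Then some measurable function $\eta$ of $(\xi,\vartheta)$ satisfies $(\xi,\eta)\overset d=(\xi',\eta')$.

\begin{lemma}\label{L1}
Assume \eqref{first} and let $t\to\infty$.

(i) The law of $L$ under $\PP_t$ converges, weakly and with all its moments, to the exponential law with mean $\gamma$, and $b_j(t)\to0$ for $j=1,2$.

(ii) If \eqref{second} holds for the index $j$ and $s/t\to1$, then
\[
\ell_j(s)-\ell_j(t)=o(A_j(t))\quad\text{and}\quad b_j(s)\sim\frac{p_jA_j(t)}{\gamma_j(1-p_j\tau_j)}.
\]
\end{lemma}

\begin{proof}
(i) For $x\geq0$ we have $\PP_t(L>x)=\ol H(te^x)/\ol H(t)\to e^{-x/\gamma}$. By Potter's bounds, this probability is at most a constant times $e^{-x/(2\gamma)}$ for large $t$, so the moments converge too. The same bounds for $\ol F_j$ read $|\ell_j(te^x)-\ell_j(t)|\leq\epsilon(1+x)$. Hence $|b_j(t)|\leq\epsilon(1+m(t))$ for large $t$, and $b_j(t)\to0$.

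(ii) Since $A_j\to0$ and $\log(1+y)\sim y$ at zero, the numerator in (b) may be replaced by $\ell_j(tx)-\ell_j(t)$. Apply (c) with $f=\pm\ell_j$, according to the sign of $A_j$, and with $w=|A_j|/\gamma_j^2$ and $\rho=\tau_j/\gamma_j$. We find that
\[
r:=\ell_j-\ell_j(\infty)\sim A_j/(\gamma_j\tau_j)\quad\text{and}\quad|r|\in\RV_\rho.
\]
By (a), $r(s)\sim r(t)$, which is the first claim. By the uniform convergence on $[1,\infty)$ in (a), and then by (i),
\[
\frac{b_j(s)}{r(s)}=\EE_s\frac{r(se^L)}{r(s)}-1=\EE_se^{\rho L}-1+o(1)\to\frac1{1-\gamma\rho}-1=\frac{p_j\tau_j}{1-p_j\tau_j}.
\]
Multiplying by $r(s)\sim A_j(t)/(\gamma_j\tau_j)$ gives the second claim.
\end{proof}

\begin{lemma}\label{L2}
Assume \eqref{K}. For large $n$ and any Brownian bridge $B_n$, the vector $N_n$ in \eqref{N} has law $\mathcal N(0,\operatorname{diag}(1-k/n,pq,1))$. If $V_n$ is a measurable function of the first $n$ observations and $V_n\overset d\to\mu=\mathcal N(0,\operatorname{diag}(1,pq,1))$, then the bridges can be chosen so that $V_n=N_n+\oP(1)$.
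\end{lemma}

\begin{proof}
Take $n$ so large that $a=k/n$ satisfies $pa<\theta$ and $qa<1-\theta$. The increments of a Brownian bridge over intervals $I$ and $J$ have covariance $|I\cap J|-|I||J|$. For $s,t\leq a$, the variables $\BB_n(s)$ and $\widetilde\BB_n(t)$ are the increments over the disjoint intervals $(\theta-ps,\theta]$ and $(1-qt,1]$. Therefore
\[
\EE[\BB_n^*(s)\BB_n^*(t)]=\min(s,t)-st=p^{-1}\EE[\BB_n(s)\BB_n^*(t)].
\]
In particular $\EE|\BB_n^*(s)|\leq\sqrt s$, so the integral in \eqref{N} converges absolutely almost surely, and $N_n$ is centred Gaussian. The coordinate $N_{n2}$ is uncorrelated with $\BB_n^*$ on $[0,a]$, and its variance is $p(1-pa)-p^2(1-a)=pq$. The process $a^{-1/2}(\BB_n^*(as)-s\BB_n^*(a))$, $0\leq s\leq1$, has covariance $\min(s,t)-st$ and is uncorrelated with $N_{n1}$, whose variance is $1-a$. Its integral against $ds/s$ is $N_{n3}$, which thus has variance
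\[
\int_0^1\!\!\int_0^1\frac{\min(s,t)-st}{st}\,ds\,dt=2-1=1.
\]
This proves the first assertion.

For a Brownian bridge $B$, viewed in $C[0,1]$, let $\Phi_n(B)$ be the vector \eqref{N} computed from $B$, with its first coordinate divided by $\sqrt{1-a}$. Its law is exactly $\mu$. By (d), there are $V_n'\overset d=V_n$ converging almost surely to some $V'$ of law $\mu$. Apply the transfer theorem twice, with the independent uniform variables $H(Z_{n+1})$ and $H(Z_{n+2})$, to obtain first $W_n$ and then $B_n$ such that
\[
(V_n,W_n)\overset d=(V_n',V')\quad\text{and}\quad(W_n,B_n)\overset d=(\Phi_n(B),B).
\]
The first relation gives $V_n-W_n=\oP(1)$. The second shows that $B_n$ is a Brownian bridge and that $W_n=\Phi_n(B_n)$ almost surely. Finally, $\Phi_n(B_n)-N_n=\oP(1)$ because $a\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bingham et al.(1987)]{BGT87}
Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). \emph{Regular Variation}. Cambridge University Press.

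\bibitem[Bladt and Rodionov(2023)]{BR23}
Bladt, M. and Rodionov, I. (2023). Censored extreme value estimation. arXiv:2312.10499.

\bibitem[Brahimi et al.(2015)]{BMN15}
Brahimi, B., Meraghni, D. and Necir, A. (2015). Gaussian approximation to the extreme value index estimator of a heavy-tailed distribution under random censoring. \emph{Math. Methods Statist.} \textbf{24}, 266--279. Statements are quoted from arXiv:1302.1666.

\bibitem[Cs\"org\H{o} et al.(1986)]{CCHM86}
Cs\"org\H{o}, M., Cs\"org\H{o}, S., Horv\'ath, L. and Mason, D.M. (1986). Weighted empirical and quantile processes. \emph{Ann. Probab.} \textbf{14}, 31--85.

\bibitem[Daouia et al.(2026)]{DHS26}
Daouia, A., Hachem, J. and Stupfler, G. (2026). Extreme value inference for heterogeneous heavy-tailed data: a derandomization theory. Toulouse School of Economics, Working Paper 1727.

\bibitem[Einmahl et al.(2008)]{EFG08}
Einmahl, J.H.J., Fils-Villetard, A. and Guillou, A. (2008). Statistics of extremes under random censoring. \emph{Bernoulli} \textbf{14}, 207--227.

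\bibitem[Fleming and Harrington(1991)]{FH91}
Fleming, T.R. and Harrington, D.P. (1991). \emph{Counting Processes and Survival Analysis}. Wiley.

\bibitem[de Haan and Ferreira(2006)]{dHF06}
de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.

\bibitem[Hill(1975)]{Hill75}
Hill, B.M. (1975). A simple general approach to inference about the tail of a distribution. \emph{Ann. Statist.} \textbf{3}, 1163--1174.

\bibitem[Kallenberg(2002)]{Kal02}
Kallenberg, O. (2002). \emph{Foundations of Modern Probability}, 2nd edition. Springer.

\bibitem[Necir(2026)]{Necir26}
Necir, A. (2026). Weighted Gaussian approximations for increments of the uniform empirical and quantile processes: fixed-endpoint extensions to the finite-count scale. arXiv:2606.28222.

\bibitem[Segers(2001)]{Segers01}
Segers, J. (2001). Residual estimators. \emph{J. Statist. Plann. Inference} \textbf{98}, 15--27.

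\bibitem[Stupfler(2019)]{Stupfler19}
Stupfler, G. (2019). On a relationship between randomly and non-randomly thresholded empirical average excesses for heavy tails. \emph{Extremes} \textbf{22}, 749--769.

\end{thebibliography}

\end{document}
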